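# Tight Bounds on Single-Subgoal Regression for Domains with Sensing Actions and Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the state-based regression of Tuan, Baral and Son, a subgoal over $n$ fluents takes $O(n)$ bits, but a sensing action is regressed from several subgoals at once. We determine the cost of regressing every action from a single subgoal, as in classical planning. We allow arbitrary subgoals and nondeterministic steps, provided that the subgoal space and each action's steps do not depend on which actions the problem contains. For problems with at most $d$ initially unknown fluents, the best sound and complete scheme of this kind has subgoals of $d(2n-d)/4\pm O(n+d\log n)$ bits. In particular, $(1/4+o(1))n^2$ bits are necessary and sufficient in general. The lower bound is unconditional. It also bounds the number of fluents in any action-by-action translation into classical planning.

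## 1. Introduction and Motivation

Regression turns classical planning into the search for a path. One starts at the goal, repeatedly replaces the current subgoal by its regression through an action, and stops at a subgoal that holds initially. With $n$ fluents, a STRIPS subgoal fits in $O(n)$ bits. Planners such as HSP-r [3] search this graph directly.

Tuan, Baral and Son [22] carried the idea over to domains with sensing actions and incomplete information. Their subgoals, called p-states, are still sets of literals, and their regression is sound and complete. One classical feature is lost, however. A sensing action is regressed from a *set* of p-states, one for each outcome, so a derivation is a tree. The next example suggests why restoring paths may be expensive.

**Example 1.1.** A courier must cross $d$ junctions of a large road network. At each junction a signal, visible only on the spot, shows which of two exits is open. To check a delivery plan sequentially, we can follow one outcome of each signal and return later for the other. Meanwhile we must remember up to $d$ junctions, and naming one may take nearly $n$ bits.

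The example only describes one way of checking. Another might visit the branches in a different order, inspect them repeatedly, or keep short fingerprints of the junctions. This raises two questions:

- Can the formulation of [22] be improved so that every action is regressed from one subgoal of $O(n)$ bits?
- If not, how long must the subgoals be?

We answer them for all *single-subgoal schemes* (Definition 3.1). As in [22], such a scheme has a subgoal space determined by the fluents, and it treats each action without reference to the others. It is otherwise unrestricted. Our contributions are:

- Matching bounds of $d(2n-d)/4\pm O(n+d\log n)$ bits for sound schemes that are complete for problems with at most $d$ initially unknown fluents (Theorems 4.1 and 4.9). For $d=n$ this is $n^2/4\pm O(n\log n)$.
- A lower bound of $(1/4-\varepsilon)n^2$ for schemes that are sound on all problems but need only be complete on problems with $n^{10/\varepsilon}$ actions (Theorem 4.10).
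- An $O(n)$-bit scheme for problems whose sensing actions have no preconditions (Proposition 4.2). The quadratic cost therefore comes from the sensing preconditions that [22] admits.
- The same lower bounds for action-by-action translations into classical planning, and a separation of monotone nondeterministic branching programs from monotone semi-unbounded circuits (Corollary 4.11).

Section 2 reviews the planning model and Section 3 defines schemes. Section 4 proves the bounds. Section 5 discusses earlier work and Section 6 concludes.

## 2. Background

### 2.1. Action and Plan Representation

We use the model of [22]. A planning problem is a tuple $\langle A,O,I,G\rangle$, where $A$ is a set of $n\ge2$ fluents, $O$ is a set of actions, and $I$ and $G$ are consistent sets of literals. An *a-state* is a partial truth assignment to $A$, and its unassigned fluents are *unknown*. A literal holds in an a-state if it is assigned true. The set $I$ determines the initial a-state $\sigma_I$.

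Every action has a set of literals as its precondition, and is executable where they all hold. There are two kinds of action.

- A *non-sensing action* assigns fixed values to some fluents.
- A *sensing action* senses a set of fluents that do not occur in its precondition. Its results in $\sigma$ are all the ways of extending $\sigma$ with values for the sensed fluents that are unknown.

We identify an action with its specification, which takes $O(n)$ bits. No action makes a known fluent unknown.

A *conditional plan* is empty, or is $a;c$ with $a$ non-sensing, or is $a;\mathit{case}(\varphi_1\to c_1,\dots,\varphi_k\to c_k)$ with $a$ sensing. The $\varphi_i$ are mutually exclusive conjunctions of literals. Execution fails if an action is not executable or if no condition of a case holds. A plan *succeeds* from $\sigma$ if no execution fails and $G$ holds at the end of each. The problem is *solvable* if some plan succeeds from $\sigma_I$.

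### 2.2. Some Properties of Progression

Fix $O$ and $G$. Write $\sigma\Rightarrow\sigma'$ if a possibly empty sequence of non-sensing actions of $O$ leads from $\sigma$ to $\sigma'$.

A *fork* is a pair $X=(\sigma,f)$ with $f$ unknown in $\sigma$. Its *outcomes* $X^0$ and $X^1$ extend $\sigma$ by the two values of $f$. The fork is *available* if some action of $O$ is executable in $\sigma$ and senses $f$.

**Definition 2.1 (Winning a-State).** Inductively, $\sigma$ is *winning* if $\sigma\Rightarrow\sigma'$ for some $\sigma'$ such that either $G$ holds in $\sigma'$, or some available fork $(\sigma',f)$ has two winning outcomes.

**Lemma 2.2.** *An a-state is winning if and only if some plan succeeds from it. Every extension of a winning a-state is winning.*

*Proof.* Suppose a plan succeeds from $\sigma$. We show by induction on the plan that $\sigma$ is winning. Only a plan beginning with a sensing action $a$ needs comment. All results of $a$ are winning by induction. The action stays executable when we assign its unknown sensed fluents one at a time. Working back through these forks shows that $\sigma$ is winning.

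Conversely, we show by induction on Definition 2.1 that a plan succeeds from every extension of a winning $\sigma$. The sequence witnessing $\sigma\Rightarrow\sigma'$ takes an extension of $\sigma$ to an extension of $\sigma'$. If $G$ holds in $\sigma'$, we are done. Otherwise, execute the sensing action of the fork and branch on all assignments to its sensed fluents. Each result extends an outcome of the fork, so the induction hypothesis applies. The two directions together give the last claim. ∎

## 3. A Single-Subgoal Regression Formulation

We keep only the outline of classical regression: a path from a subgoal given by $G$ to a subgoal approved by $I$.

**Definition 3.1 (Scheme).** A *single-subgoal scheme* over $A$ consists of

- a finite set $Q$ of *subgoals*;
- sets $\mathit{start}(G)\subseteq Q$ and $\mathit{final}(I)\subseteq Q$, for every $G$ and $I$;
- a relation $R_a\subseteq Q\times Q$ for every action $a$ over $A$;
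- a relation $R_0\subseteq Q\times Q$ of *free steps*.

It *accepts* $\langle A,O,I,G\rangle$ if some path in $R_0\cup\bigcup_{a\in O}R_a$ leads from $\mathit{start}(G)$ to $\mathit{final}(I)$. It is *sound* if it accepts only solvable problems. It is *complete* for a class of problems if it accepts every solvable member. Its *subgoal length* is $\log|Q|$.

All logarithms are to base 2. The relations need not be efficiently computable. An accepting path may use actions in any order and any number of times, and it need not spell out a plan.

**Example 3.2.** On non-sensing actions, the regression of [22] is a scheme whose subgoals are the $3^n$ p-states. It is complete for problems without sensing. Its sensing rule falls outside Definition 3.1 because it has at least two premises.

**Example 3.3.** An *action-by-action translation* into classical planning uses a fixed set of $m$ Boolean fluents. It maps $I$ to an initial state, $G$ to a goal condition, and each action to a set of classical operators. It may add a fixed set of auxiliary operators, and it must preserve solvability and unsolvability. Operators may have arbitrary preconditions and conditional effects. Reversing their transitions gives a sound and complete scheme of subgoal length $m$. Hence every lower bound on subgoal length is a lower bound on $m$.

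**Definition 3.4.** For $0\le d\le n$, let $b(n,d)$ be the least subgoal length of a sound scheme over $n$ fluents that is complete for the problems with at most $d$ fluents unknown in $\sigma_I$.

## 4. Upper and Lower Bound Results

### 4.1. Upper Bound Result

Depth-first search stores every fork on the current branch. By guessing ahead, it suffices to store every second one.

**Theorem 4.1 (Upper Bound).** $b(n,d)\le d(2n-d)/4+O(n+d\log n)$.

*Proof.* We give a nondeterministic program whose only access to $O$ is to guess an action $a$ and require $a\in O$. Its configurations are the subgoals. Such a test is a step in $R_a$, and all other steps are free.

A configuration in $\mathit{start}(G)$ holds $G$ and any a-state $\sigma_0$ with at most $d$ unknown fluents. The program runs Prove$(\sigma_0)$. The set $\mathit{final}(I)$ consists of the successful halting configurations with $\sigma_0=\sigma_I$.

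A *target* is a fork or an a-state in which $G$ holds. We write $\sigma\Rightarrow X$ if $\sigma$ leads to the a-state of the target $X$. This relation and the availability of a fork can both be verified with $O(n)$ bits.

Prove$(\sigma)$ either verifies that $\sigma$ leads to an a-state satisfying $G$, or performs the following steps.

1. Guess a target $X_0$ and confirm it.
2. Guess a fork $Y$ and a target $X_1$. Verify that $\sigma\Rightarrow Y$, that $Y$ is available, that $Y^0\Rightarrow X_0$, and that $Y^1\Rightarrow X_1$. Erase $Y$ and $X_0$.
3. Confirm $X_1$.

To *confirm* a fork $X$, verify that it is available, and then call Prove$(X^0)$ and Prove$(X^1)$. Other targets need no confirmation. When $X_i$ is guessed, its unknown fluents must form a proper subset of those of $\sigma$.

By induction on the run, a successful call has a winning argument. Conversely, let $\sigma$ be winning, and suppose it leads to no a-state satisfying $G$. Unfolding Definition 2.1 twice supplies $Y$, $X_0$ and $X_1$. The recursive calls have winning arguments with fewer unknown fluents, so they can succeed by induction. Lemma 2.2 now gives soundness and completeness.

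It remains to count bits. The innermost call, $G$ and $\sigma_0$ take $O(n)$ bits. Every other pending call stores one fork and $O(1)$ control bits. Arguments need not be stored, since each is $\sigma_0$ or an outcome of the preceding fork.

Suppose $m$ forks are stored. Their sets of unknown fluents are nested, and each has at least two fewer elements than the one before. The outermost has at most $d-1$ elements and the innermost has at least one. So $m\le d/2$, and the values of the known fluents take at most
$$\sum_{k=1}^m(n-2k+1)=m(n-m)\le d(2n-d)/4$$
bits. To specify the nested sets, record the first fork at which each initially unknown fluent is known. These records, the sensed fluents and the control bits take $O(d\log n)$ bits. ∎

**Proposition 4.2.** *Some sound scheme of subgoal length $O(n)$ is complete for the problems whose sensing actions have empty preconditions.*

*Proof.* Use the same conventions. Guess a set $U$ of fluents unknown in $\sigma_0$, and verify that each is sensed by an action with empty precondition. Then enumerate the assignments to $U$, verifying that each resulting extension of $\sigma_0$ leads to an a-state satisfying $G$. If this succeeds, $\sigma_0$ is winning.

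For completeness, let $U$ contain all unknown fluents that can be sensed. Each extension is winning by Lemma 2.2. It leads to no available fork, so it leads to an a-state satisfying $G$. ∎

### 4.2. Two Families of Problems

The lower bound has four steps. We define solvable problems $P_x$ and unsolvable problems $P_y$. We then analyze a search game on the graph underlying $P_x$. Next, we attach a short list of terms to every subgoal. Finally, we turn each accepting path into a play of the game, and show that it must meet a term that fits very few $x$.

From now on $n$ is sufficiently large. Put
$$h=\min\{d,\;n-\lceil16\log n\rceil\},\qquad g=n-h-\lceil\log(h+3)\rceil\ge14\log n.$$
The fluents form a binary *counter*, with values $\mathit{init},0,\dots,h,\mathit{done}$, and a *register* $f_1,\dots,f_{g+h}$. In $I$ the counter is $\mathit{init}$, the first $g$ register fluents are false, and the other $h$ are unknown. The goal $G$ says that the counter is $\mathit{done}$.

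A *label of depth $j$*, for $0\le j\le h$, is a word in $L_j=\{0,1\}^{g+j}$. There are at most $2^n$ labels. To write a label means to assign it to the initial segment of the register. We use the following actions.

| Action | Precondition | Effect |
|---|---|---|
| $\mathit{sense}_j$, for $j<h$ | counter is $j$ | senses $f_{g+j+1}$ |
| $\mathit{enter}(p)$, for $p\in L_0$ | counter is $\mathit{init}$ | sets counter to $0$, writes $p$ |
| $\mathit{move}(p,i,p')$, for $p\in L_j$, $i\in\{0,1\}$, $p'\in L_{j+1}$ | counter is $j$, register begins with $pi$ | sets counter to $j+1$, writes $p'$ |
| $\mathit{exit}(p)$, for $p\in L_h$ | counter is $h$, register is $p$ | sets counter to $\mathit{done}$ |

All problems below have this $I$ and $G$ and contain all the actions $\mathit{sense}_j$.

**Unsolvable problems.** A *coloring* $y$ maps the labels to $\{0,1,*\}$. Informally, color $i\in\{0,1\}$ means that outcome $i$ defeats the agent. The problem $P_y$ contains

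- $\mathit{enter}(p)$ when $y(p)\ne *$;
- $\mathit{exit}(p)$ when $y(p)=*$;
- $\mathit{move}(p,i,p')$ unless $y(p)=i$ and $y(p')=*$.

**Solvable problems.** These come from a binary tree, which we may fold to reduce the number of actions. Put $K=n^2$ and $\kappa=\lceil\log(2K+1)\rceil$, and fix an even integer $t\ge2\kappa$.

Let $T$ be the tree of binary words of length at most $h$, with root $\Lambda$. For $v\in T$, let $\pi(v)$ be the pair consisting of $|v|$ and the suffix of $v$ of length $\min\{|v|,\;t+(|v|\bmod t)\}$. The elements of $H=\pi(T)$ are *nodes*, and $\pi(v)$ has depth $|v|$. There are at most $\min\{2^j,4^t\}$ nodes of depth $j$. The node $\pi(vi)$ is determined by $\pi(v)$ and $i$. If $t>h$, then $H$ is simply the tree.

A *position* is a word in $T\cup\{v0:|v|=h\}$. One may picture it as the tree edge ending at that word, with extra edges above the root and below the leaves. The positions *at* $v\in T$ are those among $v,v0,v1$.

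Each position $w$ has an *arc* $[w]$. The arc $[\Lambda]$ is a special entry arc with the single end $\pi(\Lambda)$. The arc $[vi]$ is the pair $(\pi(v),i)$. Its ends are $\pi(v)$ and, if $|v|<h$, also $\pi(vi)$.

An *embedding* $x$ is a depth-preserving injection from $H$ to the labels. We abbreviate $x(\pi(v))$ to $x_v$. The problem $P_x$ contains one action for each arc:

- $\mathit{enter}(x_\Lambda)$ for $[\Lambda]$;
- $\mathit{move}(x_v,i,x_{vi})$ for $[vi]$, when $|v|<h$;
- $\mathit{exit}(x_v)$ for $[v0]$, when $|v|=h$.

Thus $P_x$ has at most $(h+1)(1+2\cdot4^t)$ actions.

**Lemma 4.3.** *Every $P_x$ is solvable, and no $P_y$ is solvable.*

*Proof.* For $p\in L_j$, let $\sigma_p$ have counter $j$, a register beginning with $p$, and all other fluents unknown. The preconditions give three facts.

- If $j=h$, then $\sigma_p$ is winning exactly when $\mathit{exit}(p)$ is present.
- If $j<h$, then $\sigma_p$ is winning exactly when, for each $i$, some $\mathit{move}(p,i,p')$ is present with $\sigma_{p'}$ winning.
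- $\sigma_I$ is winning exactly when some $\mathit{enter}(p)$ is present with $\sigma_p$ winning.

Now use downward induction on $j$. In $P_x$, the a-state $\sigma_p$ is winning for every $p$ in the image of $x$. In $P_y$, it is winning only if $y(p)=*$. The third fact finishes the proof. ∎

The two families are linked by colorings of $H$ that spoil just one arc. For a position $w$, define $z_w:H\to\{0,1,*\}$ by setting $z_w(\pi(v))=i$ for each prefix $vi$ of $w$, and $z_w=*$ elsewhere. This is well defined because distinct prefixes have distinct depths.

**Lemma 4.4.** *If $y\circ x$ agrees with $z_w$ on the ends of an arc $e\ne[w]$, then the action of $P_x$ for $e$ belongs to $P_y$.*

*Proof.* If $e$ is the entry arc, then $w\ne\Lambda$, so $z_w(\pi(\Lambda))\ne *$.

Let $e=(u,i)$ with $u$ of depth less than $h$. If $z_w(u)=i$, then $w$ has a prefix $vi$ with $\pi(v)=u$. This prefix is proper because $e\ne[w]$, so $z_w(\pi(vi))\ne *$.

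Finally, let $e=(u,0)$ with $u$ of depth $h$. Then $z_w(u)\ne *$ would imply $[w]=e$. ∎

### 4.3. A Search Game

A *play* is a sequence $S_0=\emptyset,S_1,\dots$ of sets of at most $K$ *pebbled* nodes. Each step does one of three things:

- it places one pebble;
- it removes some pebbles;
- it *inspects* an arc whose ends are all pebbled, leaving the pebbles unchanged.

We shall track the positions where a fugitive may be hiding. The tracking is confined to a part of $T$ on which $\pi$ is injective, and we define this part first.

For $v\in T$, the *region* of $v$ is
$$B(v)=\{vv'\in T:\ (|v|\bmod t)+|v'|<t\}.$$
It is a *block* if $t$ divides $|v|$. The blocks partition $T$, and $\pi$ is injective on each block. The image of a block is its *cell*. Two blocks have the same cell if their roots have the same image, and disjoint cells otherwise.

A cell is *occupied* if it contains a pebble. On becoming occupied, it receives a *tag* in $\{0,1\}^\kappa$ that no other occupied cell has. It keeps the tag until it is vacated.

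At each time, the *live* blocks are defined recursively. The block $B(\Lambda)$ is live. A block $B(u\omega)$ with $|\omega|=t$ is live if $B(u)$ is live, its cell is occupied, and the tag of that cell is a suffix of $\omega$. Words in live blocks, and positions at these words, are also called live. All proper prefixes of a live position are live words.

The map $\pi$ is injective on the live words. Indeed, suppose that live blocks $B(u\omega)$ and $B(u'\omega')$ have the same cell. Then $\omega=\omega'$, so the cells of $B(u)$ and $B(u')$ have the same tag and coincide. Induction on depth gives $u=u'$.

Let $D_0$ be the set of positions live at time $0$. Let $D_{\tau+1}$ consist of the positions $w$, live at time $\tau+1$, such that

- $z_w$ agrees on $S_\tau\cap S_{\tau+1}$ with $z_{w'}$ for some $w'\in D_\tau$, and
- the step from $\tau$ to $\tau+1$ does not inspect $[w]$.

The colorings $z_w$ of the positions at $v$ differ only at $\pi(v)$, and their arcs all have $\pi(v)$ as an end. This gives the following property.

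> **(U)** If $v$ is a live word and $\pi(v)\notin S_\tau$, then $D_\tau$ contains all positions at $v$ or none of them.

A region is *free* if its image has no pebble. By (U), $D_\tau$ contains either all or none of the positions at the words of a free live region. We call the free region *dirty* in the first case and *clean* in the second.

The next lemma says that cleaning requires one pebble for each depth in
$$J=\{\,j:\ 0\le j\le h,\ j\text{ is even},\ j\bmod t\le t-2\kappa\,\}.$$
For a word $\ell$, let $\ell_j$ be its prefix of length $j$.

**Lemma 4.5.** *Let $|v|\in J$, and let the word $v$ be live throughout $[\tau_1,\tau_2]$. Suppose $B(v)$ is dirty at $\tau_1$ and clean at $\tau_2$. Then at some time in this interval there are a word $\ell$ of length $h$ extending $v$, and distinct pebbled nodes $u_j\in\pi(B(\ell_j))$ for all $j\in J$ with $j\ge|v|$.*

*Proof.* Replace $\tau_1$ by the last time in the interval at which $B(v)$ is dirty, and $\tau_2$ by the first later time at which it is clean. Then $B(v)$ is not free at any interior time. An interior time exists: the arc $[v]$ cannot be inspected while $\pi(v)$ is unpebbled, so $v\in D_{\tau_1+1}$.

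We use downward induction on $|v|$. If $|v|=\max J$, any interior time will do. Otherwise there are two cases.

*Case 1: $|v|\bmod t<t-2\kappa$.* The next member of $J$ is $|v|+2$. The regions $B(v00)$, $B(v01)$ and $B(v10)$ lie inside $B(v)$. All three are dirty at $\tau_1$ and clean at $\tau_2$.

Let $\tau_1'$ be the last time in the interval at which two of them are dirty. Let $\tau_2'$ be the first later time at which two are clean. One of the three, say $B(v')$, is dirty at $\tau_1'$ and clean at $\tau_2'$. Induction gives a time $\tau\in[\tau_1',\tau_2']$, a word $\ell$, and nodes $u_j$ for $j\ge|v'|$. Since $B(v')$ is not free at $\tau$, we have $\tau_1'<\tau<\tau_2'$.

The set $B(v)\setminus B(v')$ is connected in $T$ and contains the other two regions. If its image had no pebble at $\tau$, then by (U) those regions would be both dirty or both clean. This contradicts the choice of $\tau_1'$ or $\tau_2'$. Let $u_{|v|}$ be a pebble in that image. It differs from the other $u_j$, which lie in $\pi(B(v'))$ or in deeper cells.

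*Case 2: $|v|\bmod t=t-2\kappa$.* The next member of $J$ is $|v|+2\kappa$. The cell containing $\pi(v)$ is occupied at all interior times, so it has one tag $\gamma$ throughout them. The $2^\kappa$ blocks $B(v\beta\gamma)$, for $\beta\in\{0,1\}^\kappa$, are therefore live at all interior times. Their cells are disjoint and $2^\kappa>2K$. Hence one of them, say $B(v')$, is free at both $\tau_1+1$ and $\tau_2-1$.

The colorings $z_v$ and $z_{v'}$ differ only on $\pi(B(v))$, so they agree on $S_{\tau_1}$ and on $S_{\tau_2}$. From $v\in D_{\tau_1}$ we get $v'\in D_{\tau_1+1}$. From $v\notin D_{\tau_2}$ we get $v'\notin D_{\tau_2-1}$. Thus $B(v')$ is dirty at $\tau_1+1$ and clean at $\tau_2-1$.

Apply the induction hypothesis to $v'$ on this interval. At the resulting time $B(v)$ is not free, which supplies $u_{|v|}$. All the other $u_j$ lie in deeper cells. ∎

### 4.4. Terms Attached to Subgoals

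Fix a scheme that accepts no $P_y$ and has $|Q|\le2^{n^2}$. In this subsection, probabilities refer to a uniformly random coloring $y$. We say that $y$ *reaches* $q$ if free steps and actions of $P_y$ give a path from $\mathit{start}(G)$ to $q$.

We describe sufficient conditions for reaching $q$ in a small language. Take a rooted forest on $\{1,\dots,s\}$ whose edges are marked $0$ or $1$. For a vertex $k$ and a bit $i$, form the vector in $\{0,1,*\}^s$ that has

- $i$ at $k$;
- at each proper ancestor of $k$, the mark of the edge leading from it towards $k$;
- $*$ elsewhere.

A *pattern of length $s$* is any subset of these $2s$ vectors together with the all-$*$ vector, for some such forest. In particular, the empty set is a pattern. For $s\ge1$ there are at most $(2s+1)^s2^{2s+1}\le(24s)^s$ patterns. The projection of a pattern onto some of its coordinates is again a pattern: join each retained vertex to its nearest retained ancestor, using the mark of the edge that leaves that ancestor towards it.

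A *term* is a pair $(\bar p,C)$, where $\bar p$ is a tuple of $s\le K$ distinct labels and $C$ is a pattern of length $s$. A coloring $y$ *satisfies* it if $y(\bar p)\in C$. There are at most $2+K(24K2^n)^K\le2^{2n^3}$ terms.

We next discard a few exceptional colorings. Put $\eta=2^{-3n^3}$, and start with the set $\mathcal Y$ of all colorings. For a term and a subgoal $q$, consider the colorings in $\mathcal Y$ that satisfy the term but do not reach $q$. Whenever such a set is nonempty and has probability at most $\eta$, delete it from $\mathcal Y$. Continue until no deletion applies. Each pair causes at most one deletion, so in the end
$$\Pr[y\notin\mathcal Y]\le2^{n^2}2^{2n^3}\eta<3^{-K}.$$

A term *forces* $q$ if every $y\in\mathcal Y$ that satisfies it reaches $q$. Two facts follow.

> **(F1)** A term forces $q$ whenever $\Pr[y\in\mathcal Y,\ y\text{ satisfies it, and }y\text{ does not reach }q]\le\eta$.
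>
> **(F2)** A term that forces a member of $\mathit{final}(I)$ has the empty pattern.

Fact (F1) holds because no further deletion applies. For (F2), a term with a nonempty pattern is satisfied with probability at least $3^{-K}$, and hence by some $y\in\mathcal Y$. But $P_y$ is not accepted.

A term is *minimal for $q$* if it forces $q$ and none of its projections onto fewer coordinates does.

To count minimal terms we use Janson's inequality [9, Theorem 2.14], in the following form. Select the elements of a finite set independently at random, and let $U_1,\dots,U_N$ be nonempty subsets. Let $\mu$ be the expected number of fully selected $U_i$. Let $\Delta$ be the sum of $\Pr[U_i\cup U_j\text{ is fully selected}]$ over the ordered pairs with $U_i\cap U_j\ne\emptyset$, including $i=j$. Then the probability that no $U_i$ is fully selected is at most $\exp(-\mu^2/(2\Delta))$.

**Lemma 4.6.** *For every $q$ and $1\le s\le K$, at most $n^{11s}$ terms of length $s$ are minimal for $q$.*

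*Proof.* Put $r=n^6$. It suffices to show that each pattern $C$ occurs with at most $(sr)^s$ tuples, because $(24s)^s(sr)^s\le n^{11s}$.

Suppose there are more. Assign each label at random to one of $s$ classes. A given tuple has its $k$th label in class $k$, for every $k$, with probability $s^{-s}$. So we may fix classes for which more than $r^s$ of the tuples have this property. Keep only these tuples.

Choose a maximal $M\subseteq\{1,\dots,s\}$ such that some assignment of labels to $M$ is shared by more than $r^{s-|M|}$ tuples. The empty set qualifies and the full set does not. Let $\mathcal V$ be the family sharing this assignment, and put $m=s-|M|\ge1$. By maximality, an assignment to $k\ge1$ further coordinates is shared by at most $r^{m-k}\le|\mathcal V|r^{-k}$ members of $\mathcal V$.

Fix $z\in C$. Select a label of class $k\notin M$ if $y$ gives it color $z_k$. These selections are independent, each with probability $1/3$. Apply Janson's inequality to the parts outside $M$ of the tuples in $\mathcal V$. We have $\mu=|\mathcal V|3^{-m}$. Two tuples can share a label only in the same coordinate, so
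$$\Delta\le|\mathcal V|^2\sum_{k=1}^m\binom mk r^{-k}3^{k-2m}=\mu^2\big((1+3/r)^m-1\big)\le\frac{6K\mu^2}{r}.$$
Thus, except with probability $\exp(-n^4/12)$, some tuple of $\mathcal V$ is colored according to $z$ outside $M$. Since $|C|\le2K+1$, this holds for all $z\in C$ at once, except with probability at most $\eta$.

The terms $(\bar p,C)$ with $\bar p\in\mathcal V$ have a common projection onto $M$. A non-exceptional coloring that satisfies this projection satisfies one of the terms. If it lies in $\mathcal Y$, it therefore reaches $q$. By (F1) the projection forces $q$, which contradicts minimality. ∎

### 4.5. Lower Bound Result

We keep the scheme of Section 4.4 and connect its accepting paths to the game. Call $S\subseteq H$ *heavy* if, for some word $\ell$ of length $h$, it contains distinct nodes $u_j\in\pi(B(\ell_j))$ for all but at most two $j\in J$.

**Lemma 4.7.** *If the scheme accepts $P_x$, then some term that is minimal for some subgoal has label set $x(S)$, where $S$ is heavy or $|S|\ge K-1$.*

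*Proof.* We may assume that every minimal term with labels in the image of $x$ has length at most $K-2$.

In a play, let the *current term* at time $\tau$ have labels $x(S_\tau)$, in any order, and pattern $\{z_w|_{S_\tau}:w\in D_\tau\}$. To see that this is a pattern, consider the pebbles that are images of live words. Order them as a forest by the prefix relation on their unique live preimages. Mark each edge with the letter that follows the shorter word in the longer one, and leave the other pebbles isolated. If $w\in D_\tau$ has no proper prefix with a pebbled image, its vector is all $*$. Otherwise it is the vector given by the longest such prefix and the next letter of $w$.

The definition of $D_{\tau+1}$ gives three rules.

- After a placement, every coloring satisfying the new term satisfies the old one.
- After an inspection of $e$, the same holds. By Lemma 4.4, for every such coloring $y$ the action for $e$ also belongs to $P_y$.
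- After a removal, every coloring satisfying the new term satisfies the projection of the old term onto the remaining pebbles.

Let $q_0,\dots,q_m$ be an accepting path for $P_x$. We build a play in rounds, so that after round $i$ the current term is minimal for $q_i$. The initial term has length zero and forces $q_0$, since every coloring reaches $q_0$.

Consider the step from $q_i$ to $q_{i+1}$. If it is free or uses a sensing action, the current term already forces $q_{i+1}$. Otherwise it uses the action for an arc $e$. Pebble the ends of $e$, which leaves at most $K$ pebbles, and inspect $e$. By the first two rules, the new term forces $q_{i+1}$.

In either case, as long as the current term is not minimal for $q_{i+1}$, choose a proper projection that forces $q_{i+1}$ and remove the other pebbles. By the third rule, the new term still forces $q_{i+1}$. The number of pebbles decreases, so the round ends.

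After the last round the pattern is empty by (F2), so $D_\tau=\emptyset$. Every projection of this term forces $q_m$ vacuously, so minimality gives $S_\tau=\emptyset$. The block $B(\Lambda)$ is always live, and it has gone from dirty to clean. Lemma 4.5 gives a time at which there are pebbles $u_j$ for all $j\in J$. All but at most two of them were present when that round began, and the current term was minimal then. ∎

**Lemma 4.8.** *Any scheme that accepts every $P_x$ and no $P_y$ satisfies*
$$\log|Q|\ge\sum_{j\in J}(n-h+j)-O(n+h\log n),$$
*with an absolute implied constant.*

*Proof.* The claim is immediate if $|Q|>2^{n^2}$ or $|J|\le2$, so assume neither holds. Choose the embedding $x$ uniformly at random, and write $\Sigma=\sum_{j\in J}j$.

Fix $s\le K$ distinct labels, of depths $j_1,\dots,j_s$. Since $2^g\ge2K$, any prescribed nodes are mapped to these labels with probability at most
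$$\prod_{k=1}^s(2^{g+j_k}-K)^{-1}\le\prod_{k=1}^s2^{1-g-j_k}.$$
There are at most $2^{j_k}$ candidates for the $k$th node. So all the labels lie in the image of $x$ with probability at most $2^{(1-g)s}$.

Now require also that their preimage be heavy. There are $2^h$ choices of $\ell$, and at most $2^{h+1}$ choices of the set $J'\subseteq J$ of indices used. There are at most $K^s$ ways to decide which label is $x(u_j)$ for each $j\in J'$. If the $k$th label is $x(u_j)$, then its node lies in $\pi(B(\ell_j))$, which leaves at most $2^{j_k-j}$ candidates. Since $\sum_{j\in J'}j\ge\Sigma-2h$, the probability is at most
$$2^{4h+1-\Sigma}\,(n^22^{1-g})^s.$$
This event also requires $s\ge|J|-2$.

Put $\lambda=n^{13}2^{1-g}\le1/4$. Lemma 4.7 applies to every $x$. A union bound over the terms counted in Lemma 4.6 therefore gives
$$1\le|Q|\Big(\sum_{s\ge K-1}\lambda^s+2^{4h+1-\Sigma}\sum_{s\ge|J|-2}\lambda^s\Big)\le\frac12+|Q|\,2^{4h+2-\Sigma}\lambda^{|J|-2}.$$
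Hence $\log|Q|\ge\Sigma+(|J|-2)\log(1/\lambda)-4h-3$. The claim follows because $\log(1/\lambda)=n-h-O(\log n)$ and $|J|\le h+1$. ∎

The two theorems now come from two choices of $t$.

**Theorem 4.9 (Optimal Subgoal Length).** *Uniformly for $0\le d\le n$,*
$$b(n,d)=\frac{d(2n-d)}4\pm O(n+d\log n).$$
*The lower bound already holds for one fixed $I$ and $G$, with each sensing action sensing one fluent.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound, take $t\ge h+2\kappa$, so that $J$ contains every even $j\le h$. Lemmas 4.3 and 4.8 apply, and
$$\sum_{j\in J}(n-h+j)=(\lfloor h/2\rfloor+1)(n-h+\lfloor h/2\rfloor)\ge\frac{h(2n-h)}4-n.$$
If $h<d$, then replacing $h$ by $d$ increases $h(2n-h)/4$ by at most $(n-h)^2/4=O(\log^2n)$. ∎

**Theorem 4.10 (Polynomially Many Actions).** *Fix $0<\varepsilon<1/4$, and let $n$ be sufficiently large. A scheme that is sound on all problems over $n$ fluents, and complete for those with at most $n^{10/\varepsilon}$ actions, has subgoal length at least $(1/4-\varepsilon)n^2$.*

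*Proof.* Take $d=n$ and $t=2\lceil\kappa/\varepsilon\rceil$. Then $4^t=O(n^{8/\varepsilon})$, so each $P_x$ has at most $n^{10/\varepsilon}$ actions and is accepted.

The set $J$ omits at most $\kappa(h/t+1)\le\varepsilon n/2+\kappa$ of the even depths. Each omission lowers the sum in Lemma 4.8 by at most $n$. The subgoal length is therefore at least $n^2/4-\varepsilon n^2/2-O(n\log n)$. ∎

By Example 3.3, both theorems also bound the number of fluents in an action-by-action translation.

There is a consequence outside planning as well. A *monotone nondeterministic branching program* is a directed graph with a source and a sink, whose edges are either unlabeled or labeled by unnegated variables. It accepts an input if some path from source to sink has only true labels.

**Corollary 4.11.** *There is an explicit family of monotone functions of $N$ variables with the following properties. They have monotone circuits of size $O(N)$ and depth $O(\log N)$, with binary AND gates and unbounded OR gates. Their monotone nondeterministic branching programs need $N^{\Omega(\log N)}$ vertices.*

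*Proof.* Take $d=n$. Use one variable for each non-sensing action in the table, so that $\log N=\Theta(n)$. The function says whether the chosen actions, together with the sensing actions, form a solvable problem. The recursion in the proof of Lemma 4.3 is a circuit of the required kind. A branching program for the function is a scheme that accepts every $P_x$ and no $P_y$. By Lemma 4.8 with $t\ge h+2\kappa$, it has at least $2^{n^2/4-O(n\log n)}$ vertices. ∎

## 5. Related Work

Scherl and Levesque [20] and Son and Baral [21] regress formulas through sensing actions. A formula can describe all outcomes at once, but its length is not bounded linearly in the number of fluents. Tuan, Baral and Son [22] keep subgoals short and use several premises. Theorem 4.9 shows that, within Definition 3.1, one premise and linear length cannot be combined.

Albore, Palacios and Geffner [1] and Muise, Belle and McIlraith [12] translate sensing into fully observable nondeterministic planning, which retains the branching. Brafman and Shani [4] encode a whole conditional plan in a classical one, and Palacios, Albore and Geffner [14] serialize the plan tree with a stack. Nebel [13] proves lower bounds for compilations in terms of plan length and domain size. We know of no earlier superlinear lower bound on the number of fluents or subgoal bits needed to remove the branching in the model of [22].

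The saving in Theorem 4.1 is the one familiar from black-white pebbling, introduced by Cook and Sethi [5] and analyzed on trees by Lengauer and Tarjan [10]. Case 1 of Lemma 4.5 adapts the three-branch argument of Parsons [15] for searching a tree.

The lower bound uses Razborov's approximation method [18], with closed families of terms in the manner of Alon and Boppana [2]. Lemma 4.6 is a version of Rossman's robust sunflower argument [19]. The pairing of embeddings with colorings comes from the lifting method of Raz and McKenzie [17], which was extended to circuit size in [6] and combined with sunflowers in [11]. The sharp constant here rests on three further choices. Labels do not encode their place in the tree, the terms use only forest patterns, and the tags preserve these patterns when the tree is folded.

Lower bounds on monotone circuit size or depth do not yield Theorem 4.9. The function of Corollary 4.11 has linear-size circuits, and its depth with binary gates is $O(n^2)$. Passing from depth to subgoal length by repeated squaring loses a square root, so that route gives at most a linear bound. Potechin [16] proves quasi-polynomial bounds for monotone switching networks, whose steps are reversible. Hrubeš and Yehudayoff [8] separate monotone branching programs from monotone circuits in the arithmetic setting. For the classes of Grigni and Sipser [7], Corollary 4.11 says that $\mathsf{mNL}\ne\mathsf{mSAC}^1$. We have not seen this separation in the published literature.

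## 6. Conclusion, Discussion, and Future Work

The regression of [22] needs $O(n)$ bits per subgoal because its sensing rule has several premises. For schemes with one premise, the optimal length is $(1/4+o(1))n^2$. With $d$ initially unknown fluents, it is asymptotic to $d(2n-d)/4$ whenever $d\to\infty$.

The lower bounds assume that actions are treated independently of one another. Some restriction of this kind is needed, since an unrestricted translation could solve the problem first. The program of Theorem 4.1 places solvability in PSPACE. A comparable lower bound for all polynomial-time translations would therefore imply $\mathrm P\ne\mathrm{PSPACE}$.

Two questions remain. First, Theorem 4.10 requires soundness on the problems $P_y$, which can have exponentially many actions. We do not know whether the quadratic bound survives when all actions come from one fixed set of polynomial size. Second, for constant $d$ the error term in Theorem 4.9 hides the exact coefficient of $n$.

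## References

1. A. Albore, H. Palacios and H. Geffner. A translation-based approach to contingent planning. *IJCAI*, 2009.
2. N. Alon and R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.
3. B. Bonet and H. Geffner. Planning as heuristic search. *Artificial Intelligence* 129, 2001.
4. R. Brafman and G. Shani. A multi-path compilation approach to contingent planning. *AAAI*, 2012.
5. S. Cook and R. Sethi. Storage requirements for deterministic polynomial time recognizable languages. *Journal of Computer and System Sciences* 13, 1976.
6. A. Garg, M. Göös, P. Kamath and D. Sokolov. Monotone circuit lower bounds from resolution. *STOC*, 2018.
7. M. Grigni and M. Sipser. Monotone complexity. In *Boolean Function Complexity*, Cambridge University Press, 1992.
8. P. Hrubeš and A. Yehudayoff. On isoperimetric profiles and computational complexity. *ICALP*, 2016.
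9. S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.
10. T. Lengauer and R. Tarjan. The space complexity of pebble games on trees. *Information Processing Letters* 10, 1980.
11. S. Lovett, R. Meka, I. Mertz, T. Pitassi and J. Zhang. Lifting with sunflowers. *ITCS*, 2022.
12. C. Muise, V. Belle and S. McIlraith. Computing contingent plans via fully observable non-deterministic planning. *AAAI*, 2014.
13. B. Nebel. On the compilability and expressive power of propositional planning formalisms. *Journal of Artificial Intelligence Research* 12, 2000.
14. H. Palacios, A. Albore and H. Geffner. Compiling contingent planning into classical planning: new translations and results. *ICAPS Workshop on Models and Paradigms for Planning under Uncertainty*, 2014.
15. T. Parsons. Pursuit-evasion in a graph. In *Theory and Applications of Graphs*, Lecture Notes in Mathematics 642, 1978.
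16. A. Potechin. Bounds on monotone switching networks for directed connectivity. *Journal of the ACM* 64(4), 2017.
17. R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.
18. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281, 1985.
19. B. Rossman. The monotone complexity of k-clique on random graphs. *SIAM Journal on Computing* 43, 2014.
20. R. Scherl and H. Levesque. Knowledge, action, and the frame problem. *Artificial Intelligence* 144, 2003.
21. T. C. Son and C. Baral. Formalizing sensing actions: a transition function based approach. *Artificial Intelligence* 125, 2001.
22. L.-C. Tuan, C. Baral and T. C. Son. A state-based regression formulation for domains with sensing actions and incomplete information. *Logical Methods in Computer Science* 2(4:2), 2006.
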